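# Statistical and Computational Limits of Robust Estimation for Laplacian Constrained Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a weighted graph on $p$ nodes can be learned from $n\le p$ samples of its Laplacian constrained Gaussian Graphical Model when an adversary replaces a fraction $\varepsilon$ of them. The graph is only assumed connected, and the outliers are arbitrary. Let $\eta=\sqrt{\log p/n}$. We prove that for every fixed $\varepsilon<1/2$ the minimax symmetrized Stein loss has order $\eta$, as it does without outliers. For $\varepsilon$ below an absolute constant we give a polynomial-time estimator with loss $O(\eta+\sqrt{\varepsilon\eta})$. It is consistent under a constant fraction of outliers as soon as $n/\log p\to\infty$. Finally, we prove a lower bound for low-degree polynomial tests that matches the term $\sqrt{\varepsilon\eta}$, up to an arbitrarily small power of $n$, for all $\varepsilon\ge n^{-1/2}$.

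## 1. Introduction

Many methods of data analysis take as input a graph that must itself be learned from signals on its nodes. A standard model for this task is the Laplacian Constrained Gaussian Graphical Model (LCGGM), whose precision matrix is a graph Laplacian (Egilmez et al., 2017; Ying et al., 2020). The constraint is useful because it regularizes by itself. Following work of Soloff et al. (2020) on M-matrices, Pavez (2022) showed that maximum likelihood has symmetrized Stein loss $O(\eta)$, where $\eta=\sqrt{\log p/n}$, for every connected graph.

Vargas Vieyra (2022) raised the problem of estimating an LCGGM from contaminated data, and analyzed a trimmed likelihood modeled on Yang & Lozano (2015). That analysis needs a norm bound on the outliers and a contamination rate of at most $1/\sqrt n$. Its Frobenius error bound contains a term of order $p\eta$. It therefore leaves open whether a graph can still be learned from few samples when a constant fraction of them are wrong.

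General robust methods do not settle this. Efficient robust covariance estimators need more than $p$ samples (Diakonikolas et al., 2016). High-dimensional methods assume sparsity or similar structure, and their error bounds do not vanish for fixed $\varepsilon$ (Balakrishnan et al., 2017; Chen et al., 2018; Diakonikolas et al., 2022). One can estimate each pairwise variance robustly, in the manner of Loh & Tan (2018), and then apply Pavez's argument. This gives loss $O(\eta+\varepsilon)$, which is the best guarantee for $n\le p$ that we know how to extract from earlier work.

In this work we obtain the following rates.

| | Loss | Contamination |
|---|---|---|
| Minimax rate (Theorem 3.2) | $\Theta(\eta)$ | any fixed $\varepsilon<1/2$ |
| Polynomial time (Theorem 3.4) | $O(\eta+\sqrt{\varepsilon\eta})$ | $\varepsilon$ below a constant |
| Low-degree barrier (Theorem 4.3) | $\sqrt\varepsilon\,n^{-1/4-a}$, any small $a>0$ | $n^{-1/2}\le\varepsilon\le1/3$ |

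Thus the condition $\varepsilon\lesssim1/\sqrt n$ is statistically unnecessary. According to the low-degree heuristic it is, up to a factor $n^{o(1)}$, exactly the condition under which efficient estimators keep the clean rate.

Gaps of this kind are known for robust estimation of a hidden sparse direction (Diakonikolas et al., 2017; Brennan & Bresler, 2020). Our loss is an average over all dimensions, and our hard instance hides edges at a constant fraction of the nodes. So much signal would normally be visible in the Gram matrix of the samples. We conceal it with weak latent clusters that are themselves part of the LCGGM.

## 2. Background and Setting

We fix notation for Laplacians and then define the contamination model. The letters $c,C$ denote positive absolute constants that may change between lines. Matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\mathbb E_n$ is an average over $n$ points.

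### 2.1. Graph Laplacian

For a pair $e=\{i,j\}$ with $i<j$, write $x_e=x_i-x_j$. Weights $w\ge0$ on the $m=p(p-1)/2$ pairs define a Laplacian $\mathcal Lw$ by $x^\top(\mathcal Lw)x=\sum_ew_ex_e^2$. Let $\mathcal L^*$ be the adjoint of $\mathcal L$, let $J=\mathbf 1\mathbf 1^\top/p$, and let $\mathcal S_L$ be the set of Laplacians of connected graphs.

For $\Theta,\Theta'\in\mathcal S_L$, let $\lambda_1,\dots,\lambda_{p-1}$ be the nonzero eigenvalues of $\Theta'\Theta^\dagger$. The symmetrized Stein loss is

$$\ell(\Theta',\Theta)=\frac{\mathcal D}{2(p-1)},\qquad \mathcal D=\sum_i(\lambda_i+\lambda_i^{-1}-2).$$

Deleting the last row and column of $\Theta$ leaves a positive definite matrix $\Omega$. If $X\sim\mathcal N(0,\Theta^\dagger)$, then $(X_i-X_p)_{i<p}\sim\mathcal N(0,\Omega^{-1})$. The $\lambda_i$ are also the eigenvalues of $\Omega'\Omega^{-1}$. Call a symmetric matrix *grounded* if it has nonpositive off-diagonal entries and positive row sums. Every grounded matrix arises from some $\Theta\in\mathcal S_L$ in this way.

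### 2.2. Problem setup

Let $\Theta^\star=\mathcal Lw^\star\in\mathcal S_L$ and $\Sigma^\star=(\Theta^\star)^\dagger$. Clean samples $x^{(1)},\dots,x^{(n)}$ are drawn independently from $\mathcal N(0,\Sigma^\star)$. An adversary inspects them and replaces at most $\varepsilon n$ by arbitrary vectors. We observe the result $y^{(1)},\dots,y^{(n)}$.

We write $G$ and $B$ for the untouched and replaced indices. The vector $R=\mathcal L^*\Sigma^\star$ lists the effective resistances $R_e=\mathbb E x_e^2$.

## 3. Robust Estimation of Arbitrary Graph Laplacians

We describe two estimators and then state their guarantees.

### 3.1. Proposed Methods

**A minimax estimator.** Fix a large absolute constant $C_0$. Call a list $x^{(1)},\dots,x^{(n)}$ *typical for* $\Theta\in\mathcal S_L$ if the following hold.

- **(T1)** $x^{(s)\top}\Theta x^{(s)}\le(1+C_0\eta)(p-1)$ for every $s$.
- **(T2)** For every $\Theta'\in\mathcal S_L$ and $0\le t\le\operatorname{Tr}(\Theta'\Theta^\dagger)$, with $X\sim\mathcal N(0,\Theta^\dagger)$,
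$$\mathbb E_n(t-x^\top\Theta'x)_+\le\mathbb E(t-X^\top\Theta'X)_++C_0\eta\operatorname{Tr}(\Theta'\Theta^\dagger).$$

Let $\widetilde\Theta$ be any Laplacian for which the observations can be made typical by changing at most $\varepsilon n$ of them. If there is none, choose it arbitrarily. This follows the resilience principle of Steinhardt et al. (2018).

**An efficient estimator.** Trimming by likelihood cannot remove all outliers, since the zero vector has maximal likelihood under every Laplacian. We trim by a fourth-moment test instead. The test combines the self-normalized covariance filter of Diakonikolas et al. (2016) with an $\ell_1$ semidefinite relaxation, as in Balakrishnan et al. (2017). We apply it to the $m$ rescaled differences $y_e$.

For weights $h\in[0,1]^n$, let $\mathbb E_h$ and $\operatorname{Cov}_h$ refer to the distribution on samples proportional to $h$. Let $C_1$ be a large absolute constant.

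> **Algorithm 1** Filtered LCGGM Learning
>
> **Input:** $y^{(1)},\dots,y^{(n)}$.
>
> 1. For each pair $e$, let $M_e$ be a median of the $|y_e^{(s)}|$. Let $\sigma_e$ be the power of two in $[2M_e,4M_e)$.
> 2. Let $z^{(s)}_e$ be $y_e^{(s)}/\sigma_e$ clipped to $[-\eta^{-1/4},\eta^{-1/4}]$. Set $\phi_s=z^{(s)}\otimes z^{(s)}$ and $h=\mathbf 1$.
> 3. Set $S_h=\mathbb E_hzz^\top$. Find $W\succeq0$ with $\|W\|_1\le1$ that maximizes $\langle W,\operatorname{Cov}_h(\phi)-150\,S_h\otimes S_h\rangle$ to within $\eta$.
> 4. If the value found exceeds $C_1\eta$, set $f_s=(\phi_s-\mathbb E_h\phi)^\top W(\phi_s-\mathbb E_h\phi)$, replace each $h_s$ by $h_s(1-f_s/\max_{t:h_t>0}f_t)$, and return to step 3.
> 5. Set $\hat r_e=\sigma_e^2(S_h)_{ee}$. Output $\widehat\Theta=\mathcal L\hat w$, where $\hat w$ minimizes $\langle w,\hat r\rangle-\log\det(\mathcal Lw+J)$ over $w\ge0$.

The algorithm does not need to know $\varepsilon$.

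### 3.2. Theoretical Analysis

The first lemma says that any constant fraction of a typical sample determines the graph at the clean rate.

**Lemma 3.1.** *Let $n\le p$, $0<\alpha\le1$ and $\eta\le c\alpha^3$. If a list typical for $\Theta$ and a list typical for $\Theta'$ agree in at least $\alpha n$ positions, then $\ell(\Theta',\Theta)\le C\eta/\alpha^3$.*

**Theorem 3.2.** *Let $n\le p$ and $\eta\le c(1-2\varepsilon)^3$. For every $\Theta^\star\in\mathcal S_L$ and every adversary, with probability at least $1-1/p$,*

$$\ell(\widetilde\Theta,\Theta^\star)\le\frac{C}{(1-2\varepsilon)^3}\sqrt{\frac{\log p}{n}}.$$

*Conversely, even on clean data, every estimator has loss at least $c\eta$ with probability at least $1/2$ for some $\Theta^\star\in\mathcal S_L$.*

Both proofs are in Appendix B. The converse is a Laplacian version of Theorem 2 of Soloff et al. (2020).

The adversary can bias any single resistance by a relative amount of order $\varepsilon$. The next lemma shows that, after filtering, these biases cannot add up along a graph.

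**Lemma 3.3.** *Let $\varepsilon,\eta\le c$ and $\delta=\eta+\sqrt{\varepsilon\eta}$. With probability at least $1-1/p$, Algorithm 1 reaches step 5 within $n$ passes, and simultaneously for all $w\ge0$,*

$$|\langle w,\hat r-R\rangle|\le C\sqrt{\varepsilon\operatorname{Tr}[(\mathcal Lw\,\Sigma^\star)^2]}+C\delta\operatorname{Tr}(\mathcal Lw\,\Sigma^\star).$$

**Theorem 3.4.** *Let $\varepsilon,\eta\le c$ and $n\le p^2$. For every $\Theta^\star\in\mathcal S_L$ and every adversary, with probability at least $1-1/p$, Algorithm 1 runs in polynomial time and*

$$\ell(\widehat\Theta,\Theta^\star)\le C\left[\sqrt{\frac{\log p}{n}}+\Big(\frac{\varepsilon^2\log p}{n}\Big)^{1/4}\right].$$

Both proofs are in Appendix C.

## 4. A Computational Lower Bound

We now show that the second term of Theorem 3.4 is a barrier for low-degree polynomial tests (Hopkins, 2018). In this section and Appendices D–F, graphs have $p+1$ nodes and a sample is the vector of $p$ differences from the last node.

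Fix $a\in(0,1/10)$. Let $n$ be large, let $n^{-1/2}\le\varepsilon\le1/3$, and set

$$\rho=\sqrt\varepsilon\,n^{-1/4-a},\qquad d=\lfloor1/(4\rho)\rfloor,\qquad\gamma=1/n,\qquad K=p^{9/10}.$$

We first need a block on which the outliers nearly cancel the true correlations.

**Lemma 4.1.** *There are a graph on $M\le n^{O_a(1)}$ nodes with minimum degree at least $d/4$, and $M\times M$ correlation matrices $\Sigma_0,\Sigma_1$, with the following properties.*

1. *$\Sigma_0^{-1}$ is grounded, $\Sigma_0\preceq\frac43I$, and $(\Sigma_0)_{ij}\ge\rho/2$ on every edge.*
2. *If $u\sim\mathrm{Bernoulli}(\varepsilon)$, then for all $j\ge1$ and all off-diagonal positions $e_1,\dots,e_j$, with repetitions allowed,*
$$\Big|\mathbb E\prod_{k=1}^j(\Sigma_u)_{e_k}\Big|\le n^{-1/2}\,n^{-aj/2}.$$

Build a $2n\times p$ matrix $Y$ as follows. Each row independently draws $u\sim\mathrm{Bernoulli}(\varepsilon)$. It then consists of $\lfloor p/M\rfloor$ independent $\mathcal N(0,\Sigma_u)$ blocks, padded with independent $\mathcal N(0,1)$ entries. Finally, the columns are permuted uniformly at random.

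Next draw a $\mathrm{Poisson}(K)$ number of *clusters* $b$, each with independent marks $t_b\sim\mathrm{Unif}[0,1]$ and $g_b\sim\mathcal N(0,I_{2n})$. Each column index is independently *active* with probability $1/2$. Each inactive column independently joins cluster $b$ with probability

$$\pi_b=\frac{t_b}{K}\prod_{b'\ne b}\Big(1-\frac{t_{b'}}K\Big),$$

and otherwise joins none. Note that $\sum_b\pi_b\le1$.

Let $\xi_i$ be independent $\mathcal N(0,I_{2n})$ vectors. Under $\mathbb Q$, a column in cluster $b$ is $X_i=\sqrt\gamma\,g_b+\sqrt{1-\gamma}\,\xi_i$, and every other column is $X_i=\xi_i$. The law $\mathbb P$ is the same except that active columns are $X_i=Y_i$.

Let $H_\alpha$, $\alpha\in\mathbb N^{2n}$, be the orthonormal Hermite polynomials. For a list $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_v)$ of nonzero indices, let $|\boldsymbol\alpha|$ be its total degree and $\mu(\boldsymbol\alpha)=\mathbb E\prod_{i\le v}H_{\alpha_i}(Y_i)$.

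**Lemma 4.2.** *Let $1\le D\le K/4$ and $\omega(\alpha)=\min\{p,\ 12e^4D^6K\gamma^{-|\alpha|}\}$. Every polynomial $f(X)$ of degree at most $D$ satisfies*

$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}(f)\sum_{v\ge1}\frac1{v!}\sum_{\substack{\boldsymbol\alpha=(\alpha_1,\dots,\alpha_v)\\|\boldsymbol\alpha|\le D}}\mu(\boldsymbol\alpha)^2\prod_{i=1}^v\omega(\alpha_i).$$

Without clusters, each column would cost a factor $p$ in this sum. The clusters reduce the cost of columns of small Hermite degree. The proof constructs a dual certificate in the latent variables, a method of Sohn & Wein (2025) that Skeja et al. (2026) applied to testing between two planted laws.

**Theorem 4.3.** *There is a constant $C_a$ such that the following hold as $n\to\infty$ with $p\ge n^{C_a}$.*

1. *Under $\mathbb P$, given the permutation and the column assignments, the rows are i.i.d. Each comes from an LCGGM $\Theta^\star$ with probability $1-\varepsilon$ and from another Gaussian otherwise.*
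2. *Every polynomial $f$ of degree at most $n^{a/20}$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le2n^{-a/20}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$
3. *Suppose an estimator that uses $n$ rows has loss at most $c\sqrt\varepsilon\,n^{-1/4-a}$ with probability $1-o(1)$ under $\mathbb P$. Then one call to it and polynomial additional time distinguish $\mathbb P$ from $\mathbb Q$ with error $o(1)$.*

The theorem is proved in Appendix D, and the lemmas in Appendices E and F.

For a small constant $\varepsilon$, loss $\delta$ thus requires $\Theta(\delta^{-2}\log p)$ samples statistically, and $O(\delta^{-4}\log p)$ samples suffice in polynomial time. Theorem 4.3 indicates that the exponent 4 cannot be lowered.

**Scope.** Theorem 4.3 is unconditional, but it concerns polynomials. Its extension to all efficient algorithms is a heuristic, which has known exceptions (Buhai et al., 2025). We do not know whether Theorem 3.4 extends to every $\varepsilon<1/2$. The semidefinite programs in Algorithm 1 are large, and we make no claim about practical speed.

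## References

Balakrishnan, S., Du, S. S., Li, J., and Singh, A. Computationally efficient robust sparse estimation in high dimensions. *COLT*, 2017.

Bhatia, R. *Positive Definite Matrices*. Princeton, 2007.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.

Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

Brouwer, A. E., Cohen, A. M., and Neumaier, A. *Distance-Regular Graphs*. Springer, 1989.

Buhai, R.-D., Hsieh, J.-T., Jain, A., and Kothari, P. K. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.

Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics*, 2018.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

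Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A., and Pittas, T. Robust sparse mean estimation via sum of squares. arXiv:2206.03441, 2022.

Egilmez, H. E., Pavez, E., and Ortega, A. Graph learning from data under Laplacian and structural constraints. *IEEE Journal of Selected Topics in Signal Processing*, 2017.

Hopkins, S. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell, 2018.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge, 1997.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge, 2017.

Loh, P.-L. and Tan, X. L. High-dimensional robust precision matrix estimation: cellwise corruption under ε-contamination. *Electronic Journal of Statistics*, 2018.

Pavez, E. Laplacian constrained precision matrix estimation: existence and high dimensional consistency. *AISTATS*, 2022.

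Skeja, A., Gutiérrez Espinoza, D., Skerman, F., and Wein, A. S. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266, 2026.

Sohn, Y. and Wein, A. S. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

Soloff, J. A., Guntuboyina, A., and Jordan, M. I. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

Vargas Vieyra, M. Robust estimation of Laplacian constrained Gaussian graphical models with trimmed non-convex regularization. *ICML Workshop on Principles of Distribution Shift*, 2022.

Yang, E. and Lozano, A. C. Robust Gaussian graphical modeling with the trimmed graphical lasso. *NeurIPS*, 2015.

Ying, J., de Miranda Cardoso, J. V., and Palomar, D. Nonconvex sparse graph learning under Laplacian constrained graphical model. *NeurIPS*, 2020.

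## A. Useful lemma

**Lemma A.1.** *Take $n\ge\log p$ independent copies of a random vector $F$ with at most $p^{10}$ coordinates. Each of the following holds with probability at least $1-p^{-3}$.*

1. *If $\operatorname{Var}F_j\le C$ and $|F_j|\le1/\eta$ for all $j$, then $\|(\mathbb E_n-\mathbb E)F\|_\infty\le C\eta$.*
2. *Suppose the $F_j$ have sub-exponential norm at most $C$. Let $\mathcal A$ be a set of vectors $b$ with $\|b\|_1\le2$ and $\langle b,F\rangle\le1$ pointwise. Then $\sup_{b\in\mathcal A}(\mathbb E_n-\mathbb E)\langle b,F\rangle_+\le C\eta$.*

*Proof.* We use standard inequalities (Boucheron et al., 2013). Part 1 is Bernstein's inequality with a union bound. In part 2, symmetrization and contraction bound the expected supremum by $4\,\mathbb E\|n^{-1}\sum_s\pm F^{(s)}\|_\infty\le C\eta$, where the signs are independent and uniform. The functions take values in $[0,1]$, so the bounded differences inequality finishes the proof. □

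## B. Proofs of Theorem 3.2 and Lemma 3.1

*Proof of Theorem 3.2.* **Upper bound.** The clean sample satisfies (T1) for $\Theta^\star$ with probability at least $1-p^{-3}$, by the $\chi^2_{p-1}$ tail bound and $n\le p$.

For (T2), rescale so that $\operatorname{Tr}(\Theta'\Sigma^\star)=1$. Then $x^\top\Theta'x$ is a convex combination of the variables $x_e^2/R_e$. So Lemma A.1(2) applies to $F=(1,(x_e^2/R_e)_e)$.

Hence the clean sample is typical with probability at least $1-1/p$, and then a valid choice of $\widetilde\Theta$ exists. Its typical list agrees with the clean sample in at least $(1-2\varepsilon)n$ positions. Apply Lemma 3.1.

**Lower bound.** Let $\rho=c_1\eta$ for a small constant $c_1$, and put $d=\lfloor1/(4\rho)\rfloor$ and $k=\lfloor(p-1)/(2d)\rfloor$. The hypotheses force $p$ to be large, and then $k\ge p^{1/3}$.

Take $d$ left groups and $d$ right groups of $k$ nodes each. Put a perfect matching between each left group and each right group. This gives $(k!)^{d^2}\ge(k/e)^N$ graphs, each with $N=d^2k\ge dp/5$ edges. At most $2^Nk^{N/2}$ of them share $N/2$ or more edges with a given one. A greedy choice therefore yields at least $(\sqrt k/2e)^N\ge p^{N/7}$ adjacency matrices with pairwise distances $2N\le\|A-A'\|_F^2\le4N$.

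The matrices $I_{p-1}-\rho A$ are grounded and have spectrum in $[3/4,5/4]$. The KL divergences between the corresponding $n$-sample laws are at most $Cn\rho^2N=Cc_1^2N\log p$.

The quantity $(\sum_i\log^2\lambda_i)^{1/2}$ is a metric on positive definite matrices (Bhatia, 2007, Chapter 6), and it is at most $\mathcal D^{1/2}$. Our matrices are $c\rho\sqrt N$ apart in this metric. For small $c_1$, Fano's inequality shows that any estimator has $\mathcal D\ge c\rho^2N\ge c\eta p$ with probability at least $1/2$ on one of them. □

*Proof of Lemma 3.1.* Let $\lambda_i$ be the nonzero eigenvalues of $\Theta'\Theta^\dagger$. For $X\sim\mathcal N(0,\Theta^\dagger)$, write $X^\top\Theta'X=Q_1+Q_2$, where

$$Q_1=\sum_i\min(\lambda_i,2)g_i^2,\qquad Q_2=\sum_i(\lambda_i-2)_+g_i^2$$

and the $g_i$ are independent standard Gaussians. Let $m_1\le2p$ and $m_2$ be the two means. Put $u=\alpha^2/4$ and $t=m_1+um_2$. Then

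$$\mathbb E(t-Q_1-Q_2)_+\le\sqrt{\operatorname{Var}Q_1}+m_2\,\mathbb E(u-g_1^2)_+\le\sqrt{8p}+u^{3/2}m_2.$$

The average of $x^\top\Theta'x$ over the shared positions is at least $t-\alpha^{-1}\mathbb E_n(t-x^\top\Theta'x)_+$, where $\mathbb E_n$ refers to the first list. By (T2), this is at least

$$m_1+um_2-\frac{\sqrt{8p}+u^{3/2}m_2+C_0\eta(m_1+m_2)}\alpha\ \ge\ m_1+\frac u4m_2-\frac{C\eta p}\alpha.$$

Here we used $u^{3/2}/\alpha=u/2$, $C_0\eta/\alpha\le u/4$ and $\sqrt p\le C\eta p$. By (T1) for the second list, the same average is at most $(1+C_0\eta)(p-1)$.

Define $\psi(\lambda)=\min(\lambda,2)+\frac u4(\lambda-2)_+$. We have shown that $\sum_i(\psi(\lambda_i)-1)\le C\eta p/\alpha$. Exchanging $\Theta$ and $\Theta'$ gives the same bound for the $1/\lambda_i$. Finally,

$$\psi(\lambda)+\psi(1/\lambda)-2\ge\tfrac u4(\lambda+1/\lambda-2).$$

Indeed, the left side equals $\lambda+1/\lambda-2$ on $[1,2]$ and $\frac u4(\lambda-2)+1/\lambda$ for $\lambda>2$, and both sides are invariant under $\lambda\mapsto1/\lambda$. Summing over $i$ gives $\mathcal D\le C\eta p/\alpha^3$. □

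## C. Proofs of Theorem 3.4 and Lemma 3.3

*Proof of Theorem 3.4.* Applied to a single pair, Lemma 3.3 gives $\hat r_e\ge R_e/2>0$. So the minimizer $\hat w$ exists. Let $\widehat R=\mathcal L^*\widehat\Theta^\dagger$. Optimality gives $\langle w^\star-\hat w,\hat r-\widehat R\rangle\ge0$. This yields the basic inequality of Soloff et al. (2020) and Pavez (2022):

$$\mathcal D=\langle w^\star-\hat w,\widehat R-R\rangle\le\langle w^\star-\hat w,\hat r-R\rangle.$$

The nonzero eigenvalues of $\Theta^\star\Sigma^\star$ equal 1. Those of $\widehat\Theta\Sigma^\star$ satisfy $\lambda_i\le2+(\lambda_i+\lambda_i^{-1}-2)$, so $\|\lambda\|_1\le2p+\mathcal D$ and $\|\lambda\|_2\le2\sqrt p+\mathcal D$. Lemma 3.3 for $w^\star$ and $\hat w$ now gives

$$\mathcal D\le C\sqrt\varepsilon\,(3\sqrt p+\mathcal D)+C\delta\,(3p+\mathcal D).$$

For small $\varepsilon$ and $\eta$ we absorb the terms in $\mathcal D$ and obtain $\ell\le C(\delta+\sqrt{\varepsilon/p})$. Since $n\le p^2$, we have $1/p\le C\eta$, which proves the bound.

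The algorithm solves at most $n$ semidefinite programs and one log-determinant program, all of polynomial size. An objective error of $n^{-2}$ suffices in the latter. Indeed, that error bounds $\sum_i(\nu_i-1-\log\nu_i)$, where the $\nu_i$ are the eigenvalues of the approximate solution relative to the exact one. Thus $\nu_i=1+O(1/n)$, and the loss changes by $O(1/n)$. □

*Proof of Lemma 3.3.* Assume $\varepsilon\le1/40$.

**Step 1: the good event.** By Hoeffding's inequality, with probability at least $1-p^{-3}$ the following holds for all $e$. At most $0.4n$ clean values $|x_e|$ lie below $\sqrt{R_e}/2$, and at least $0.65n$ lie below $\sqrt{R_e}$. Then $\sigma_e\in[\sqrt{R_e},4\sqrt{R_e})$, which leaves two deterministic candidates for each $\sigma_e$. We apply Lemma A.1 to all $2m$ candidate features at once, so its conclusions hold for the scales actually chosen.

For given scales, let $\xi=(x_e/\sigma_e)_e$, let $\Gamma$ be its covariance, and let $\bar z$ be its clipped version. Then $\|\Gamma\|_\infty\le1$, and $\bar z^{(s)}=z^{(s)}$ for $s\in G$. Below, $\mathbb E_n$ averages over the clean sample.

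Clipping changes a product of at most four coordinates by at most $C\exp(-\eta^{-1/2}/4)\le C\eta$ in $L^1$. By Lemma A.1(1), the empirical second and fourth moments of $\bar z$ are therefore entrywise within $C\eta$ of the moments of $\xi$.

Write $|v|_W^2=v^\top Wv$. Since $\operatorname{Cov}(\xi\otimes\xi)\preceq2\,\Gamma\otimes\Gamma$, every $W\succeq0$ satisfies

$$V(W):=\mathbb E_n|\bar z\otimes\bar z-\operatorname{vec}\Gamma|_W^2\le2\langle W,\Gamma\otimes\Gamma\rangle+C\eta\|W\|_1.\tag{1}$$

For $A\succeq0$, the variable $Q=\xi^\top A\xi$ has variance at most $2(\mathbb EQ)^2$. Hence $\mathbb E(\mathbb EQ-Q)_+=\frac12\mathbb E|Q-\mathbb EQ|\le\frac34\mathbb EQ$. Lemma A.1(2) with $F=\Gamma-\bar z\bar z^\top$ gives, for all $A\succeq0$,

$$\mathbb E_n(\langle A,\Gamma\rangle-\bar z^\top A\bar z)_+\le\tfrac34\langle A,\Gamma\rangle+C\eta\|A\|_1.\tag{2}$$

The rest of the proof is deterministic.

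**Step 2: the filter removes mostly outliers.** We show by induction that

$$\sum_{s\in G}(1-h_s)\le\sum_{s\in B}(1-h_s).\tag{3}$$

Suppose (3) holds. Then $\sum_Gh_s\ge(1-2\varepsilon)n\ge0.95n$. If $k$ denotes the right side of (3), the $h$-probability $\beta$ of $B$ is at most $(|B|-k)/(n-2k)\le\varepsilon$.

Let $S^G=n^{-1}\sum_Gh_sz^{(s)}z^{(s)\top}$. Then $0\preceq S^G\preceq S_h$ and $\|S^G\|_\infty\le2$. By (2),

$$\langle A,S^G\rangle\ge(0.95-0.75)\langle A,\Gamma\rangle-C\eta\|A\|_1\qquad\text{for all }A\succeq0.\tag{4}$$

Let $W$ be the matrix found in step 3. Contracting one tensor factor of $W$ against a matrix $N\succeq0$ gives a positive semidefinite matrix of $\ell_1$ norm at most $\|N\|_\infty$. We may therefore apply (4) to each factor in turn:

$$\langle W,\Gamma\otimes\Gamma\rangle\le5\langle W,S^G\otimes\Gamma\rangle+C\eta\le25\langle W,S^G\otimes S^G\rangle+C\eta.$$

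With (1), this gives $V(W)\le50\langle W,S_h\otimes S_h\rangle+C'\eta$. Take $C_1=3C'$. Whenever an update occurs, we then have $\mathbb E_hf>3V(W)$.

We use the following consequence of the law of total variance, valid for any Euclidean seminorm:

> $(\ast)$ If a component of a mixture has weight $1-\beta$, its mean is within squared distance $\frac\beta{1-\beta}\cdot(\text{total variance})$ of the overall mean.

Let $\mathbb E_G$ be the $h$-weighted average over $G$. The vector $\mathbb E_G\phi$ minimizes the weighted squared distance on $G$. So, by $(\ast)$,

$$\frac{\sum_Gh_sf_s}{\sum_sh_s}\le\frac{V(W)}{0.95}+(1-\beta)\,|\mathbb E_G\phi-\mathbb E_h\phi|_W^2\le\Big(\frac1{2.85}+\beta\Big)\mathbb E_hf<\frac12\mathbb E_hf.$$

The update thus removes more weight from $B$ than from $G$, and (3) is preserved. Each update sets a positive weight to zero, so there are at most $2\varepsilon n$ updates.

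**Step 3: quadratic forms.** Let $S$ be the final $S_h$ and put $\Delta=S-\Gamma$. Let $A$ be symmetric. The stopping rule, applied to $W=\operatorname{vec}A\,(\operatorname{vec}A)^\top/\|A\|_1^2$, gives

$$\operatorname{Var}_h(z^\top Az)\le150\operatorname{Tr}[(AS)^2]+C\eta\|A\|_1^2.$$

By (1), the clean empirical variance of $\bar z^\top A\bar z$ is at most $2\operatorname{Tr}[(A\Gamma)^2]+C\eta\|A\|_1^2$. Its empirical mean is within $C\eta\|A\|_1$ of $\langle A,\Gamma\rangle$.

The distribution defining $\mathbb E_G$ is a component of weight at least $1-2\varepsilon$ in both $\mathbb E_h$ and $\mathbb E_n$. Two applications of $(\ast)$ yield

$$|\langle A,\Delta\rangle|\le C\sqrt\varepsilon\Big(\sqrt{\operatorname{Tr}[(AS)^2]}+\sqrt{\operatorname{Tr}[(A\Gamma)^2]}\Big)+C\delta\|A\|_1.\tag{5}$$

**Step 4: removing $S$ from the bound.** Given $w\ge0$, let $U=\operatorname{diag}(w_e\sigma_e^2)$ and write $\widetilde N=U^{1/2}NU^{1/2}$ for any matrix $N$. Then

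$$\operatorname{Tr}U\le16\operatorname{Tr}(\mathcal Lw\,\Sigma^\star),\qquad\|\widetilde\Gamma\|_F^2=\operatorname{Tr}[(\mathcal Lw\,\Sigma^\star)^2],\qquad\langle U,\Delta\rangle=\langle w,\hat r-R\rangle.$$

First take $A=U\Delta U$ in (5). Then $\langle A,\Delta\rangle=\|\widetilde\Delta\|_F^2$, and $\|A\|_1\le\|\widetilde\Delta\|_F\operatorname{Tr}U$ by Cauchy–Schwarz. Also $\operatorname{Tr}[(AN)^2]\le\|\widetilde\Delta\|_F^2\|\widetilde N\|_F^2$ for $N=S,\Gamma$. Hence

$$\|\widetilde\Delta\|_F\le C\sqrt\varepsilon\,(\|\widetilde\Delta\|_F+2\|\widetilde\Gamma\|_F)+C\delta\operatorname{Tr}U.$$

For small $\varepsilon$ this implies $\|\widetilde S\|_F\le C\|\widetilde\Gamma\|_F+C\delta\operatorname{Tr}U$. Now take $A=U$ in (5). Since $\operatorname{Tr}[(UN)^2]=\|\widetilde N\|_F^2$, the lemma follows. □

## D. Proof of Theorem 4.3

**Part 1.** Given the permutation and assignments, the rows are i.i.d., because the coordinates of each $g_b$ are. A row with $u=0$ is Gaussian with a block diagonal correlation matrix $\Sigma$. Its blocks are principal submatrices of $\Sigma_0$, matrices $(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top$, and singletons.

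Each block has a grounded inverse. For the first kind, the inverse is a Schur complement of $\Sigma_0^{-1}$. Eliminating one index keeps off-diagonal entries nonpositive and does not decrease row sums. The other kinds are checked directly. So $\Omega^\star=\Sigma^{-1}$ defines an LCGGM.

**Part 2.** Let $D=\lfloor n^{a/20}\rfloor$. View $\boldsymbol\alpha$ as a $2n\times v$ array. For Gaussians of unit variance, the diagram formula (Janson, 1997) expresses the mean of a product of monic Hermite polynomials as a sum over pairings. Each pairing contributes a product of off-diagonal covariances. Normalizing the polynomials only decreases the absolute value.

So $\mu(\boldsymbol\alpha)=0$ unless every row has even degree. Suppose the total degree is $2j\le D$ and there are $k\le j$ nonzero rows. Given the permutation, the rows of $Y$ are independent and there are at most $D^j$ pairings in all. By Lemma 4.1(2), the conditional moment is at most $D^jn^{-k/2-aj/2}$ in absolute value.

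This moment vanishes unless each of the $v$ columns shares its block with another of them. A union bound over set partitions shows that this event has probability at most $v^v(2M/p)^{v/2}$. Therefore

$$\mu(\boldsymbol\alpha)^2\le D^{2j}\,n^{-k-aj}\,(2MD^2/p)^v.$$

A minimum is at most any weighted geometric mean, so

$$\omega(\alpha)\le p\,(12e^4D^6p^{-1/10})^{a/4}\,n^{a|\alpha|/4}.$$

Choose $C_a$ so large that $2MD^2(12e^4D^6p^{-1/10})^{a/4}\le1$ and $p\ge Mn^2$. Then

$$\mu(\boldsymbol\alpha)^2\prod_i\omega(\alpha_i)\le D^{2j}n^{-k-aj/2}.$$

There are at most $(2n)^k(kv)^{2j}\le n^k2^jD^{4j}$ arrays with given $v,k,j$, and at most $D^2$ choices of $(v,k)$. The sum in Lemma 4.2 is thus at most $\sum_{j\ge1}(2D^8n^{-a/2})^j\le4n^{-a/10}$.

**Part 3.** We first bound $\log\det\Omega^\star$ from below under $\mathbb P$. The blocks of $Y$ contain at least $pd/16$ edges. By the law of large numbers over blocks, with probability $1-o(1)$ at least a fifth of them have two active endpoints.

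A correlation matrix $N$ with $0\prec N\preceq\frac43I$ satisfies $-\log\det N\ge\frac14\|N-I\|_F^2$. The cluster blocks have determinant at most one. By Lemma 4.1(1), with probability $1-o(1)$,

$$\log\det\Omega^\star\ge4c_2\rho p$$

for an absolute constant $c_2>0$.

Define $\Phi_\Omega(x)=\log\det\Omega-x^\top\Omega x+\|x\|^2$. Run the estimator on the first $n$ rows, and delete the last row and column of its output to get $\widehat\Omega$. Declare $\mathbb P$ if more than half of the other $n$ rows satisfy $\Phi_{\widehat\Omega}(x)\ge2c_2\rho p$.

Condition on the permutation, the assignments and the first $n$ rows. Under either law, let $\Sigma=(\Omega^\star)^{-1}$ be the covariance of an uncorrupted row $x$. Then $\Phi_{\Omega^\star}(x)$ has mean $\log\det\Omega^\star$ and variance

$$2\|\Sigma-I\|_F^2\le2(\gamma^2p^2+p)=o(\rho^2p^2).$$

Under $\mathbb P$, the difference $\Phi_{\widehat\Omega}-\Phi_{\Omega^\star}$ is distributed as $\sum_i[\log\lambda_i-(\lambda_i-1)g_i^2]$, with independent standard Gaussians $g_i$. Its mean is at least $-\mathcal D$. Its variance is at most $2\mathcal D\max_i\lambda_i\le2(\mathcal D+1)^2$.

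If $\ell\le c_2\rho/32$, then $16\mathcal D\le c_2\rho p$. By Chebyshev's inequality, an uncorrupted row then passes with probability at least $0.98$. Each held-out row therefore passes with probability at least $0.65$, and the test declares $\mathbb P$ with probability $1-o(1)$.

Under $\mathbb Q$, we have $\Sigma\succeq(1-\gamma)I$, so $\log\det\Omega^\star\le2\gamma p=o(\rho p)$. Also $\exp((\Phi_{\widehat\Omega}-\Phi_{\Omega^\star})/2)$ is a likelihood ratio and has mean one. By Markov's and Chebyshev's inequalities, each row passes with probability $o(1)$. □

## E. Proof of Lemma 4.1

Put $r=(1-\varepsilon)\rho/\varepsilon$, so that $n^{-1/4-a}\le r\le n^{-a}$. Choose a prime $q\in[1/(2r),1/r]$. Let $\tau=\lceil1/a\rceil+3$ and $\kappa=\log^2n$. Note that $n^{1/4}/5\le d\le n$.

**The graph.** We start from the Hermitian forms graph (Brouwer et al., 1989). Its nodes are the $q^{\tau^2}$ Hermitian $\tau\times\tau$ matrices over $\mathbb F_{q^2}$. Two nodes are adjacent if their difference has rank one.

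Each rank-one Hermitian matrix equals $v\bar v^\top$ for exactly $q+1$ vectors $v$. For large $n$, the degree is therefore

$$d_0=\frac{q^{2\tau}-1}{q+1}\ge q^{2\tau-2}\ge dq^4.$$

If $v\bar v^\top+v'\bar v'^\top\ne0$, then $v$ lies in the column space of this sum, which has dimension at most two. Hence two distinct nodes have at most $q^4$ common neighbors.

Keep each node independently with probability $d/(2d_0)$. A node has $d/2$ kept neighbors on average, and a pair has at most one kept common neighbor on average. There are only $n^{O_a(1)}$ nodes. By Chernoff bounds, some nonempty induced subgraph has all degrees in $[d/4,d]$ and at most $\kappa$ common neighbors for every pair. Let $A$ be its adjacency matrix.

**The outlier covariance.** Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. For $b\in\mathbb F_q\setminus\{0\}$,

$$\sum_{x\in\mathbb F_{q^2}}\chi(bx\bar x)=1-(q+1)=-q.$$

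Diagonalizing a Hermitian matrix $H$ then gives $\mathbb E_x\chi(\bar x^\top Hx)=(-1/q)^{\operatorname{rank}H}$ for uniform $x\in\mathbb F_{q^2}^\tau$. Thus $N_{H,H'}=(-1/q)^{\operatorname{rank}(H-H')}$ is a Gram matrix with unit diagonal.

Restrict $N$ to the kept nodes and set $\Sigma_1=(1-qr)I+qrN$. This is a correlation matrix. It equals $-r$ on edges, and its other off-diagonal entries are at most $r/q\le2r^2$ in absolute value.

**The clean covariance.** Let $F=(I-\rho A)^{-1}$. Since $\rho d\le1/4$, its entries are nonnegative and its row sums are at most $4/3$. From $F=I+\rho AF$, all entries of $F-I$ lie in $[0,4\rho/3]$. From $F=I+\rho A+\rho^2A^2F$ we get, for $i\ne j$,

$$0\le F_{ij}-\rho A_{ij}\le\rho^2\big(dF_{ij}+\tfrac43\kappa\big)\le2\kappa\rho^2.$$

Let $\Sigma_0$ be $F$ rescaled to unit diagonal. The rescaling factors are $1+O(\rho)$, so the inverse is still grounded and property 1 holds. Moreover, $(\Sigma_0)_{ij}=\rho A_{ij}+O(\kappa\rho^2)$ and $0\le(\Sigma_0)_{ij}\le2\rho$ for $i\ne j$.

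**Moments.** For $j=1$, the leading terms cancel because $(1-\varepsilon)\rho=\varepsilon r$. What remains is $O(\kappa\rho^2+\varepsilon r^2)=O(\kappa n^{-1/2-2a})$.

For $j\ge2$, use $\rho^2/\varepsilon=n^{-1/2-2a}$ and $\rho/\varepsilon\le n^{-a}$. The absolute moment is at most

$$(2\rho)^j+\varepsilon r^j\le2\varepsilon(2\rho/\varepsilon)^j\le2n^{-1/2}(2n^{-a})^j.$$

Both bounds imply property 2 for large $n$. □

## F. Proof of Lemma 4.2

We construct a random variable $\Lambda$ on the full probability space of $\mathbb Q$ such that $\mathbb E_{\mathbb Q}[\Lambda f]=\mathbb E_{\mathbb P}f$ whenever $\deg f\le D$. Then $\mathbb E\Lambda=1$, and Cauchy–Schwarz gives

$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le(\mathbb E\Lambda^2-1)\operatorname{Var}_{\mathbb Q}f.\tag{6}$$

**Step 1: moments under $\mathbb P$.** By linearity, it suffices to treat $f=\prod_{i\in S}H_{\delta_i}(X_i)$ with nonzero indices $\delta_i$ of total degree at most $D$. Under $\mathbb Q$ the columns are independent given the clusters, and for $\alpha\ne0$,

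$$\psi_\alpha:=\mathbb E_{\mathbb Q}[H_\alpha(X_i)\mid\text{clusters}]=\tfrac12\gamma^{|\alpha|/2}\sum_b\pi_bH_\alpha(g_b).$$

Write $\Psi_I=\prod_{i\in I}\psi_{\delta_i}$ for $I\subseteq S$. Summing over the set $I$ of active columns in $S$ gives

$$\mathbb E_{\mathbb P}f=\sum_{I\subseteq S}2^{-|I|}\,\mu\big((\delta_i)_{i\in I}\big)\,\mathbb E\Psi_{S\setminus I}.\tag{7}$$

Here $\mu(\emptyset)=1$. The value of $\mu$ does not depend on the order of its list, because the columns of $Y$ are exchangeable.

**Step 2: selecting columns through active columns.** For a list $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_v)$ of nonzero indices, define

$$U_{\boldsymbol\alpha}=\sum_{i_1,\dots,i_v\text{ distinct, active}}\ \prod_kH_{\alpha_k}(X_{i_k}).$$

Orthonormality gives

$$\mathbb E_{\mathbb Q}[U_{\boldsymbol\alpha}f\mid\text{clusters}]=2^{-v}\sum_{i_1,\dots,i_v\in S\text{ distinct}}\mathbf 1\{\delta_{i_k}=\alpha_k\ \forall k\}\,\Psi_{S\setminus\{i_1,\dots,i_v\}}.\tag{8}$$

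**Step 3: selecting columns through clusters.** Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\vartheta=\sum_{k\le D}P_k'(0)P_k$. Then $\int_0^1\vartheta P=P'(0)$ for every polynomial $P$ of degree at most $D$. Also

$$\int_0^1\vartheta^2=\sum_{k\le D}(2k+1)k^2(k+1)^2\le12D^6.$$

For a list $\boldsymbol\beta=(\beta_1,\dots,\beta_l)$ of nonzero indices, define

$$V_{\boldsymbol\beta}=\sum_{b_1,\dots,b_l\text{ distinct}}Z_{\mathbf b}^{-l}\prod_k\gamma^{-|\beta_k|/2}\vartheta(t_{b_k})H_{\beta_k}(g_{b_k}),\qquad Z_{\mathbf b}=\prod_{b\notin\{b_1,\dots,b_l\}}\Big(1-\frac{t_b}K\Big).$$

We claim that for every $I\subseteq S$,

$$\mathbb E[V_{\boldsymbol\beta}\Psi_I]=2^{-l}\sum_{i_1,\dots,i_l\in I\text{ distinct}}\mathbf 1\{\delta_{i_k}=\beta_k\ \forall k\}\,\mathbb E\Psi_{I\setminus\{i_1,\dots,i_l\}}.\tag{9}$$

We use the multivariate Mecke formula (Last & Penrose, 2017, Theorem 4.4). It says that the expected sum over $l$ distinct clusters equals $K^l$ times the expected summand when $l$ independent new clusters $(t_k,g_k)$ are added to the process. After this addition, $Z_{\mathbf b}$ becomes the product $Z$ over the old clusters, and $\psi_\alpha$ becomes

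$$\psi_\alpha\prod_k\Big(1-\frac{t_k}K\Big)+\frac{Z\gamma^{|\alpha|/2}}{2K}\sum_kt_kH_\alpha(g_k)\prod_{k'\ne k}\Big(1-\frac{t_{k'}}K\Big).$$

Expand $\Psi_I$ by choosing one of these $l+1$ terms for each $i\in I$. The result has degree at most $D$ in each $t_k$. Integrating against $\prod_k\vartheta(t_k)$ therefore extracts the coefficient of $t_1\cdots t_l$. There are three cases.

- If some new cluster $k$ is never chosen, the term does not involve $g_k$. It vanishes because $\mathbb EH_{\beta_k}(g_k)=0$.
- If some new cluster $k$ is chosen more than once, the term is divisible by $t_k^2$ and contributes nothing.
- If each new cluster $k$ is chosen by exactly one column $i_k$, the coefficient is
$$\Big(\frac Z{2K}\Big)^l\,\Psi_{I\setminus\{i_1,\dots,i_l\}}\prod_k\gamma^{|\delta_{i_k}|/2}H_{\delta_{i_k}}(g_k).$$

Multiplying by $K^lZ^{-l}\prod_k\gamma^{-|\beta_k|/2}H_{\beta_k}(g_k)$ and taking expectations proves (9).

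**Step 4: the certificate.** Call a nonzero index $\alpha$ *high* if $\omega(\alpha)=p$, and *low* otherwise. Set

$$\Lambda=\sum_{v,l\ge0}\frac1{v!\,l!}\sum_{\boldsymbol\alpha,\boldsymbol\beta}\mu(\boldsymbol\alpha,\boldsymbol\beta)\,U_{\boldsymbol\alpha}V_{\boldsymbol\beta}.$$

Here $\boldsymbol\alpha$ runs over lists of $v$ high indices and $\boldsymbol\beta$ over lists of $l$ low indices, with $|\boldsymbol\alpha|+|\boldsymbol\beta|\le D$.

Apply (8) and then (9). Each $I\subseteq S$ splits uniquely into high and low columns, and so is counted $v!\,l!$ times. Hence $\mathbb E_{\mathbb Q}[\Lambda f]$ equals the right side of (7).

**Step 5: its norm.** Condition on the active set, the number of clusters and the $t_b$. Under $\mathbb Q$, the active columns and the $g_b$ are then independent standard Gaussian vectors. So $\Lambda$ is an expansion in orthonormal Hermite products, each of which appears $v!\,l!$ times. Parseval's identity and the Mecke formula give

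$$\mathbb E\Lambda^2\le\sum_{v,l}\frac1{v!\,l!}\sum_{\boldsymbol\alpha,\boldsymbol\beta}\mu(\boldsymbol\alpha,\boldsymbol\beta)^2\,p^v\,(12D^6K)^l\,\gamma^{-|\boldsymbol\beta|}\,\mathbb EZ^{-2l}.$$

For $l\le D\le K/4$, the Poisson generating function yields

$$\mathbb EZ^{-2l}\le\exp\big(K[(1-1/K)^{-2l}-1]\big)\le e^{4l}.$$

Each index therefore contributes at most its weight $\omega$. Merging the high and low lists shows that $\mathbb E\Lambda^2-1$ is at most the sum in the statement. The lemma now follows from (6). □
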